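\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Free energy of the spherical spin glass with external field\\ via log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the fluctuation formulas of Baik, Collins-Woodfin,
Le Doussal and Wu for the free energy of the 2-spin spherical
Sherrington--Kirkpatrick model with an external field. The main case is the
transition at low temperature and field strength of order $N^{-1/6}$, where the
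limit is a functional of the GOE Airy point process. In place of steepest descent
we use a deterministic inequality, obtained from Pr\'ekopa's theorem, which
identifies the logarithm of the partition function with the minimum of an explicit
convex function up to $O(\log N)$. The Airy functional then comes from dominated
convergence in one integral of the eigenvalue counting function. We also prove the
formulas for the two Gaussian regimes. All error terms have the predicted order.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The model and notation}

The spherical Sherrington--Kirkpatrick (SSK) model is a mean field spin glass whose
configurations are the points of the sphere $\{\sigma\in\R^N:|\sigma|^2=N\}$. Write
$\omega_N$ for the uniform probability measure on this sphere. Given a symmetric
matrix $M$, a vector $g$, a field strength $h\ge0$ and a temperature $T=1/\beta>0$,
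the partition function and free energy are
\[
 Z_N=\int e^{\beta(\frac12\sigma\cdot M\sigma+h\,g\cdot\sigma)}\dd\omega_N(\sigma),
 \qquad F_N=\frac TN\log Z_N .
\]
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$, let $u_i$ be
corresponding orthonormal eigenvectors, and put $n_i=u_i\cdot g$. We will work with
the strictly convex function
\begin{equation}\label{eq:G}
 G(z)=\beta z-\frac1N\sum_{i=1}^N\log(z-\lambda_i)
 +\frac{\beta h^2}{N}\sum_{i=1}^N\frac{n_i^2}{z-\lambda_i},\qquad z>\lambda_1 .
\end{equation}
It tends to $+\infty$ at both ends of its domain, so it has a unique minimizer
$\gamma$.

\subsection{Assumptions on the disorder}

Except in Theorem~\ref{thm:var} and Section~\ref{sec:var}, $M$ is a GOE matrix: its
entries $M_{ij}$, $i\le j$, are independent centered Gaussians of variance
$(1+\delta_{ij})/N$. The vector $g$ is standard Gaussian and independent of $M$.
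Conditioning on $M$ shows that the $n_i$ are independent standard Gaussians,
independent of the eigenvalues.

We write $X_N=\cO(b_N)$ if, for all $\epsilon,D>0$, we have
$\PP(|X_N|>N^\epsilon b_N)\le N^{-D}$ for large $N$. Convergence in distribution is
denoted by $\Rightarrow$, and $\cN(m,v)$ is the normal law with mean $m$ and
variance $v$. Constants $c,C>0$ do not depend on $N$.

\subsection{Prior research}

Kosterlitz, Thouless and Jones \cite{KTJ} found the limiting free energy by writing
$Z_N$ as a contour integral of $e^{NG/2}$. For $h=0$, Baik and Lee \cite{BL} proved
from this formula that the fluctuations are Gaussian when $T>1$ and Tracy--Widom
when $T<1$. Fyodorov and Le Doussal \cite{FLD} predicted a transition at
$h\sim N^{-1/6}$ for the ground state energy. Kivimae \cite{Kiv} established it
using Lagrange duality and the stochastic Airy operator.

The positive temperature formulas that we prove were derived by Baik,
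Collins-Woodfin, Le Doussal and Wu \cite{BCLW}, who assumed the estimates needed for
steepest descent. Landon and Sosoe \cite{LS} independently gave rigorous proofs, for
a model with zero diagonal and a deterministic field. Recently Collins-Woodfin and
Le \cite{CL} treated the present model along a critical curve of field strengths,
allowing also $T\to1$, a case we do not consider. Both of these proofs use steepest
descent. At low temperature this requires an analysis of a random saddle point that
is as close to the branch point $\lambda_1$ as the neighboring eigenvalues are. The
limit law also requires a renormalized sum over the Airy process. Such sums were
constructed in \cite{LS0} from sharp variance asymptotics for eigenvalue counts.

There are also real-variable approaches to the leading order of the free energy,
through Gaussian tilting \cite{GM} and through the TAP formula \cite{BK,BBF}.

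\subsection{Method of proof}

The first step is to integrate over balls instead of spheres. After $M$ is shifted
by $\lambda_1$, the Gibbs weight is log-concave, so its integral over
$\{|x|^2\le s\}$ is a log-concave function of $s$. A tangent line compares this
function with its Laplace transform, which is a Gaussian integral. The result is
that $\log Z_N$ is determined by $\min G$ up to $O(\log N)$. We then need only the
\emph{value} of a minimum, and this is stable under uniform approximation. At low
temperature we use no contour, no estimate on $G''$ or higher derivatives, and no
lower bound on eigenvalue gaps.

The second step is to write the renormalized sum as one integral of a counting
function with weights $n_i^2$. The weights already produce fluctuations of Poisson
size. Hence nothing is lost by using the trivial bound ``variance $\le$ mean'' for a
determinantal process, and this bound suffices for dominated convergence.

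Several ingredients are borrowed. The comparison of the spherical measure with a
Gaussian one goes back to the mean spherical model \cite{LW}; see also \cite{GM}.
Estimating a log-concave function through its Laplace transform is a familiar device
in convex geometry. Theorem~\ref{thm:var} is a positive temperature counterpart of
the duality formula in \cite{Kiv}. The transfer of counting estimates from the GUE
to the GOE in Lemma~\ref{lem:count} follows \cite{OR,LS0}. The Fourier inversion in
Section~\ref{sec:high}, used only for $T>1$, is the classical local limit argument
and amounts to the integral of \cite{KTJ} on a vertical line.

\subsection{Organization}

Section~\ref{sec:results} states the results and Section~\ref{sec:var} proves the
deterministic inequality. Section~\ref{sec:rmt} lists the classical random matrix
facts that we use and proves the convergence of the renormalized sum.
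Sections~\ref{sec:fixed}, \ref{sec:high} and~\ref{sec:low} treat the three regimes.
Section~\ref{sec:low}, the main case, does not depend on Sections~\ref{sec:fixed}
and~\ref{sec:high}. The overlaps, which \cite{BCLW} also studies, are not treated
here.

\section{Statement of the results}\label{sec:results}

\subsection{Fluctuations of the free energy}

Let $\mu$ be the semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on
$[-2,2]$, and define $\hat\lambda_i\in[-2,2]$ by $\mu([\hat\lambda_i,2])=i/N$. For
$z>2$ and $k\ge1$ set
\begin{gather*}
 s_0(z)=\int\log(z-x)\dd\mu(x),\qquad s_k(z)=\int\frac{\dd\mu(x)}{(z-x)^k},\\
 L_N(z)=\sum_{i=1}^N\log(z-\lambda_i)-Ns_0(z),\qquad
 S_N(z;k)=\frac1{\sqrt N}\sum_{i=1}^N\frac{n_i^2-1}{(z-\hat\lambda_i)^k}.
\end{gather*}
Put $a_i=N^{2/3}(\lambda_i-2)$. Let $\alpha_1>\alpha_2>\cdots$ be the GOE Airy point
process, and let $\nu_1,\nu_2,\dots$ be independent standard Gaussians, independent
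of it. For $w>0$ define
\begin{align}
 \cE_N(w)&=\sum_{i=1}^N\frac{n_i^2}{w+a_1-a_i}-N^{1/3},\notag\\
 \cE(w)&=\lim_{n\to\infty}\bigg(\sum_{i=1}^n\frac{\nu_i^2}{w+\alpha_1-\alpha_i}
 -\frac1\pi\int_0^{(3\pi n/2)^{2/3}}\frac{\dd y}{\sqrt y}\bigg).\label{eq:E}
\end{align}

\begin{theorem}\label{thm:main}
The following hold as $N\to\infty$.

\smallskip\noindent
\textup{(a)} Fix $T>0$ and $h>0$. Let $\gamma_0>2$ solve
$Ts_1(\gamma_0)+h^2s_2(\gamma_0)=1$, and set
$F(T,h)=\frac12\big(\gamma_0-Ts_0(\gamma_0)+h^2s_1(\gamma_0)-T+T\log T\big)$. Then
\begin{equation}\label{eq:a}
 F_N=F(T,h)+\frac{h^2S_N(\gamma_0;1)}{2\sqrt N}+\cO(N^{-1}),
\end{equation}
and $\sqrt N\,(F_N-F(T,h))\Rightarrow\cN(0,h^4s_2(\gamma_0)/2)$.

\smallskip\noindent
\textup{(b)} Fix $T>1$ and $H\ge0$. Let $h=HN^{-1/4}$ and $\gamma_0=T+T^{-1}$. Then
\begin{equation}\label{eq:b}
 F_N=\frac1{4T}+\frac{h^2}{2T}+\frac T{2N}\Big[\log(1-T^{-2})
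 -\frac{H^4}{2T^2(T^2-1)}+\frac{H^2}TS_N(\gamma_0;1)-L_N(\gamma_0)\Big]
 +\cO(N^{-3/2}).
\end{equation}
The bracket converges in distribution to $\cN(-\kappa,4\kappa)$, where
$\kappa=\frac{H^4}{2T^2(T^2-1)}-\frac12\log(1-T^{-2})$.

\smallskip\noindent
\textup{(c)} Fix $0<T<1$ and $H>0$, and let $h=HN^{-1/6}$. Almost surely, the limit
\eqref{eq:E} exists for all $w>0$, and the equations
\begin{equation}\label{eq:t}
 1-T=H^2\sum_{i=1}^N\frac{n_i^2}{(t_N+a_1-a_i)^2},\qquad
 1-T=H^2\sum_{i=1}^\infty\frac{\nu_i^2}{(\varsigma+\alpha_1-\alpha_i)^2}
\end{equation}
have unique positive solutions $t_N$ and $\varsigma$. We have
\begin{equation}\label{eq:c}
 F_N=1-\frac{3T}4+\frac{T\log T}2+\frac{h^2}2
 +\frac{(1-T)(a_1+t_N)+H^2\cE_N(t_N)}{2N^{2/3}}+\cO(N^{-1})
\end{equation}
and
\begin{equation}\label{eq:claw}
 (1-T)(a_1+t_N)+H^2\cE_N(t_N)\ \Rightarrow\
 (1-T)(\alpha_1+\varsigma)+H^2\cE(\varsigma).
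\end{equation}
\end{theorem}

Parts (a), (b) and (c) are Results 5.5--5.6, 6.1--6.2 and 7.1--7.2 of \cite{BCLW}.
Together with the case $h=0$, $T<1$, recovered in Section~\ref{sec:zero}, they cover
every row of Table~1 of that paper.

\subsection{A deterministic estimate}

\begin{theorem}\label{thm:var}
For every $N\ge2$, every real symmetric $M$, every $g\in\R^N$, and all $\beta>0$ and
$h\ge0$,
\[
 \Big|\log Z_N-\frac N2\big(\min G-1-\log\beta\big)\Big|
 \le\frac12\log N+1+\log\Big(1+\frac{\beta h|g|}{\sqrt N}\Big).
\]
\end{theorem}

For our disorder $|g|=\cO(\sqrt N)$. So for fixed $T$ and bounded $h$,
\begin{equation}\label{eq:var}
 F_N=\frac12\min_{z>\lambda_1}TG(z)-\frac T2+\frac{T\log T}2+\cO(N^{-1}).
\end{equation}

\section{Variational representation}\label{sec:var}

\subsection{Integrals over balls}

We use Pr\'ekopa's theorem \cite{Pre}: if $\phi(x,s)$ is log-concave on
$\R^N\times\R$, then $\int\phi(x,s)\dd x$ is log-concave in $s$.

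\begin{lemma}\label{lem:ball}
Let $A$ be a singular positive semidefinite $N\times N$ matrix, let $b\in\R^N$, and
let $f(x)=e^{-x\cdot Ax+b\cdot x}$. For $s,\theta>0$ put
\[
 B(s)=\int_{|x|^2\le s}f(x)\dd x,\qquad
 \Lambda(\theta)=\int_{\R^N}e^{-\theta|x|^2}f(x)\dd x,\qquad
 m=\inf_{\theta>0}e^{\theta N}\Lambda(\theta).
\]
Then
\[
 \frac{m}{3eN}\le B'(N)\le\frac12\Big(1+\frac{|b|}{\sqrt N}\Big)m .
\]
\end{lemma}

\begin{proof}
Differentiate $B(s)=s^{N/2}\int_{|y|\le1}f(\sqrt s\,y)\dd y$ and drop the
nonpositive term that comes from $A$. This gives
$sB'(s)\le\frac12(N+\sqrt s\,|b|)B(s)$. Since $B(N)\le e^{\theta N}\Lambda(\theta)$
for every $\theta>0$, the upper bound follows.

For the lower bound, put $\theta=B'(N)/B(N)$. Choose orthonormal coordinates
$x=(x_1,x')$ with the first axis in the kernel of $A$, so that
$f(x)=e^{b_1x_1}f(0,x')$. With $r=(s-|x'|^2)_+^{1/2}$,
\[
 \frac{B(s)}{\sqrt s}=\int_{\R^{N-1}}f(0,x')\,\frac r{\sqrt s}
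 \int_{-1}^1\cosh(b_1ru)\dd u\dd x' .
\]
Both $r$ and $r/\sqrt s$ are nondecreasing in $s$. Hence so is $B(s)/\sqrt s$, which
shows that $\theta\ge1/(2N)$.

The function $f(x)\one\{|x|^2\le s\}$ is log-concave in $(x,s)$, so $\log B$ is
concave and lies below its tangent at $N$. That is, $B(s)\le B(N)e^{\theta(s-N)}$.
For $v=\theta+1/N$, Fubini's theorem now gives
\[
 m\le e^{vN}\Lambda(v)=e^{vN}v\int_0^\infty e^{-vs}B(s)\dd s
 \le e\,vN\,B(N)\le 3eN\theta B(N)=3eNB'(N).\qedhere
\]
\end{proof}

\subsection{Free energy}

To prove Theorem~\ref{thm:var}, take $A=\frac\beta2(\lambda_1I-M)$ and $b=\beta hg$.
For $z>\lambda_1$ let $\theta=\frac\beta2(z-\lambda_1)$. Polar coordinates and a
Gaussian integration in the eigenbasis give, respectively,
\begin{equation}\label{eq:two}
 B'(N)=\frac{\pi^{N/2}N^{N/2-1}}{\Gamma(N/2)}\,e^{-\beta N\lambda_1/2}Z_N,\qquad
 e^{\theta N}\Lambda(\theta)
 =\Big(\frac{2\pi}\beta\Big)^{N/2}e^{-\beta N\lambda_1/2}e^{NG(z)/2}.
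\end{equation}
Divide the two identities at $z=\gamma$, where the second one equals $m$. By
Stirling's formula, for some $0<\delta_N<1/(6N)$,
\begin{equation}\label{eq:exact}
 Z_N=\sqrt{4\pi N}\,e^{\delta_N}\,p\;e^{\frac N2(G(\gamma)-1-\log\beta)},
 \qquad p:=B'(N)/m .
\end{equation}
Lemma~\ref{lem:ball} says that $1/(3eN)\le p\le\frac12(1+\beta h|g|/\sqrt N)$. Since
$\sqrt{4\pi}/(3e)>e^{-1}$ and $\sqrt\pi\,e^{1/6}<e$, Theorem~\ref{thm:var}
follows.\qed

\section{Random matrix results}\label{sec:rmt}

\subsection{Classical facts}

Let $Q_N(x)=\#\{i:\lambda_i>x\}$ and $\bar Q_N(x)=N\mu((x,\infty))$. We quote the
following.

\begin{itemize}
\item[(R1)] \emph{Rigidity} \cite[Theorem 2.2]{EYY}. Uniformly in $i$ and $x$,
\[
 \lambda_i-\hat\lambda_i=\cO\big(N^{-2/3}\min(i,N+1-i)^{-1/3}\big),\qquad
 Q_N(x)-\bar Q_N(x)=\cO(1).
\]
\item[(R2)] \emph{Edge limit} \cite{RRV}. For each $k$,
$(a_1,\dots,a_k)\Rightarrow(\alpha_1,\dots,\alpha_k)$. Almost surely
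$\alpha_i\to-\infty$.
\item[(R3)] \emph{Superposition} \cite{FR}. Merge the spectrum of $M$ with that of
an independent GOE matrix of size $N+1$ with the same entry variances
$(1+\delta_{ij})/N$. The $2$nd, $4$th, \dots, $2N$th largest points have the law of
the spectrum of an $N\times N$ GUE matrix with entries of variance $1/N$.
\item[(R4)] \emph{GUE counts.} The number $Y$ of eigenvalues of this GUE matrix in
$J=(x,\infty)$ satisfies $|\E Y-\bar Q_N(x)|\le C$, uniformly in $x$ and $N$
\cite{GT}. The eigenvalues are determinantal with a real symmetric kernel $K$
\cite{Meh}, so $\Var Y=\E Y-\iint_{J^2}K^2\le\E Y$.
\item[(R5)] \emph{Linear statistics} \cite{Joh}, \cite[Lemma A.1]{BL}. For
$0<\beta<1$,
$L_N(\beta+\beta^{-1})\Rightarrow
\cN\big(\frac12\log(1-\beta^2),-2\log(1-\beta^2)\big)$.
\end{itemize}
Facts (R2)--(R4) are used only for the limit law in part (c), and (R5) only for the
limit law in part (b).

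We also need some elementary properties of $\mu$. For $z\ge2$,
\begin{equation}\label{eq:s}
 s_1(z)=\frac{z-\sqrt{z^2-4}}2,\qquad s_0=\frac{s_1^2}2-\log s_1,\qquad
 s_2=\frac{s_1^2}{1-s_1^2}\quad(z>2),
\end{equation}
and $\int\log|z-x|\dd\mu(x)=z^2/4-1/2$ for $|z|\le2$. The density of $\mu$ at $2-u$
is at most $\sqrt u/\pi$, and is asymptotic to this as $u\downarrow0$. Hence
\begin{equation}\label{eq:Wbar}
 \bar W_N(y):=\bar Q_N(2-yN^{-2/3})\ \le\ \bar W(y):=\frac2{3\pi}y_+^{3/2},
 \qquad \bar W_N(y)\to\bar W(y).
\end{equation}

\subsection{Counting function}

\begin{lemma}\label{lem:count}
For all $N$ and $x$, we have $\E(Q_N(x)-\bar Q_N(x))^2\le C(1+\bar Q_N(x))$.
\end{lemma}

\begin{proof}
Let $Q=Q_N(x)$, and let $Q'$ be the corresponding count for the larger matrix in
(R3). Then $Y=\lfloor(Q+Q')/2\rfloor$ is a GUE count. A principal $N\times N$
submatrix of the larger matrix has the law of $M$, so $0\le\E Q'-\E Q\le1$ by
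interlacing. Thus $|\E Q-\E Y|\le1$. By independence,
$\Var Q\le\Var(Q+Q')\le8\Var Y+1$. Now apply (R4).
\end{proof}

\subsection{The renormalized sum}

By (R2) and Skorokhod's theorem, we may realize the variables $(a_i,n_i)_{i\le N}$
for all $N$ on one probability space, so that $a_i\to\alpha_i$ almost surely for
each $i$, and $n_i=\nu_i$. We use this coupling in the next lemma and in
Section~\ref{sec:law}.

\begin{lemma}\label{lem:sum}
Almost surely, the limit \eqref{eq:E} exists and is finite for all $w>0$. Every
sequence $N\to\infty$ has a subsequence along which, almost surely,
$\cE_N(w)\to\cE(w)$ for all $w>0$.
\end{lemma}

\begin{proof}
Introduce the weighted counting functions
\[
 W_N(y)=\sum_{i=1}^N\nu_i^2\one\{a_i>-y\},\qquad
 W(y)=\sum_{i=1}^\infty\nu_i^2\one\{\alpha_i>-y\},
\]
and put $\Delta_N=W_N-\bar W_N$ and $\Delta=W-\bar W$. For $x>a$ we have
$1/(x-a)=\int_{-a}^\infty(x+y)^{-2}\dd y$. Applied to $s_1(2)=1$, this gives
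$N^{1/3}=\int_0^\infty\bar W_N(y)y^{-2}\dd y$. Therefore
\begin{equation}\label{eq:int}
 \cE_N(w)=\int_\R\bigg[\frac{W_N(y)}{(x_N+y)^2}-\frac{\bar W_N(y)}{y^2}\bigg]\dd y,
 \qquad x_N=a_1+w,
\end{equation}
where a fraction is read as zero when its numerator is zero.

\emph{Passing to the limit.} The points are ordered and $\alpha_i\to-\infty$, so on
any half-line $y\le R$ only boundedly many indices contribute to $W_N$. Hence, almost
surely, $\Delta_N(y)\to\Delta(y)$ for almost every $y$. Conditioning on the
eigenvalues and using Lemma~\ref{lem:count} and \eqref{eq:Wbar},
\[
 \E\Delta_N(y)^2=2\,\E Q_N(2-yN^{-2/3})
 +\E\big(Q_N(2-yN^{-2/3})-\bar W_N(y)\big)^2\le Cy^{3/2},\qquad y\ge1 .
\]
So $y^{-3/4}\Delta_N(y)$ is bounded in $L^2$ of the finite measure
$\PP\otimes y^{-5/4}\one\{y\ge1\}\dd y$, and it converges almost everywhere. It
therefore converges in $L^1$. Along a subsequence we get, almost surely,
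\begin{equation}\label{eq:L1}
 \int_1^\infty\frac{|\Delta(y)|}{y^2}\dd y<\infty,\qquad
 \int_1^\infty\frac{|\Delta_N(y)-\Delta(y)|}{y^2}\dd y\to0 .
\end{equation}
Fix such a sample and any $w>0$. Put $x=\alpha_1+w$ and $R=1+2\sup_N|x_N|$. For
$y\le R$, the first fraction in \eqref{eq:int} is at most $W_N(R)/w^2$ and vanishes
for $y\le-a_1$, while the second is at most $y^{-1/2}\one\{y>0\}$. For $y>R$ the
integrand equals
\begin{equation}\label{eq:split}
 \frac{\Delta_N(y)}{(x_N+y)^2}+\bar W_N(y)\Big(\frac1{(x_N+y)^2}-\frac1{y^2}\Big).
\end{equation}
The first term converges in $L^1(R,\infty)$, by \eqref{eq:L1} and
$(x_N+y)^{-2}\le4y^{-2}$. The second is bounded in absolute value by $CRy^{-3/2}$.
Thus $\cE_N(w)$ converges to the absolutely convergent integral
\[
 I(w)=\int_\R\bigg[\frac{W(y)}{(x+y)^2}-\frac{\bar W(y)}{y^2}\bigg]\dd y .
\]

\emph{Identifying the limit.} Let $V_n=\sum_{i\le n}\nu_i^2$. Since the points are
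ordered, $\sum_{i\le n}\nu_i^2\one\{\alpha_i>-y\}=W(y)\wedge V_n$. Also
$\int_0^\infty(\bar W(y)\wedge v)\,y^{-2}\dd y=\frac2\pi(3\pi v/2)^{1/3}$ for $v>0$.
Hence
\[
 \sum_{i=1}^n\frac{\nu_i^2}{x-\alpha_i}-\frac2\pi\Big(\frac{3\pi V_n}2\Big)^{1/3}
 =\int_\R\bigg[\frac{W(y)\wedge V_n}{(x+y)^2}
 -\frac{\bar W(y)\wedge V_n}{y^2}\bigg]\dd y .
\]
We have $|W\wedge V_n-\bar W\wedge V_n|\le|\Delta|$. So the splitting used in
\eqref{eq:split} dominates the integrand, and the right side tends to $I(w)$ as
$n\to\infty$. Finally, $V_n-n=o(n^{2/3})$ almost surely by the law of the iterated
logarithm, so $V_n^{1/3}-n^{1/3}\to0$. The term subtracted in \eqref{eq:E} is
$\frac2\pi(3\pi n/2)^{1/3}$. Thus that limit exists and equals $I(w)$.
\end{proof}

\section{Free energy for fixed $h>0$}\label{sec:fixed}

\subsection{Expansion away from the spectrum}

This subsection applies to any bounded sequence of field strengths. By (R1),
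$\sum_i|\lambda_i-\hat\lambda_i|=\cO(1)$, and clearly $\max_in_i^2=\cO(1)$. For
bounded monotone $\varphi$ on $[-2,2]$ we have
$\sum_i\varphi(\hat\lambda_i)=N\int\varphi\dd\mu+O(1)$. Replacing $\lambda_i$ by
$\hat\lambda_i$, we find for fixed $z>2$ and $k\ge1$ that $L_N(z)=\cO(1)$ and
\begin{equation}\label{eq:macro}
 \frac1N\sum_i\frac1{(z-\lambda_i)^k}=s_k(z)+\cO(N^{-1}),\qquad
 \frac1N\sum_i\frac{n_i^2}{(z-\lambda_i)^k}
 =s_k(z)+\frac{S_N(z;k)}{\sqrt N}+\cO(N^{-1}).
\end{equation}
Here $S_N(z;k)$ is a normalized sum of the independent centered variables $n_i^2-1$
with bounded deterministic coefficients. Its moments are bounded in $N$, so it is
$\cO(1)$. By Lyapunov's theorem, $S_N(z;1)\Rightarrow\cN(0,2s_2(z))$.

Suppose that $\gamma_0>2$ is a constant with $G'(\gamma_0)=\cO(N^{-1/2})$. Outside an
event of probability smaller than any power of $N$, we have $|g|^2\le2N$ and
$-3<\lambda_N\le\lambda_1<(2+\gamma_0)/2$. In that case, for $z$ in a fixed real
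neighborhood of $\gamma_0$,
\begin{equation}\label{eq:der}
 G''(z)\ge c,\qquad \sup_{u\in\R}|G'''(z+\ii u)|\le C .
\end{equation}
Taylor's formula then gives
\begin{equation}\label{eq:taylor}
 \gamma=\gamma_0+\cO(N^{-1/2}),\qquad
 G(\gamma)=G(\gamma_0)-\frac{G'(\gamma_0)^2}{2G''(\gamma_0)}+\cO(N^{-3/2}).
\end{equation}

\subsection{Proof of part (a)}

The function $Ts_1+h^2s_2$ decreases from $\infty$ to $0$ on $(2,\infty)$, so
$\gamma_0$ is well defined. By \eqref{eq:macro}, $G'(\gamma_0)=\cO(N^{-1/2})$. Hence
\eqref{eq:taylor} and \eqref{eq:macro} give
\[
 TG(\gamma)=\gamma_0-Ts_0(\gamma_0)+h^2s_1(\gamma_0)
 +\frac{h^2S_N(\gamma_0;1)}{\sqrt N}+\cO(N^{-1}).
\]
Substituting in \eqref{eq:var} proves \eqref{eq:a}. The limit law follows from that
of $S_N(\gamma_0;1)$.\qed

\section{Free energy for $T>1$ and $h\sim N^{-1/4}$}\label{sec:high}

\subsection{The minimum}

At $\gamma_0=T+T^{-1}$, formula \eqref{eq:s} gives $s_1=\beta$,
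$s_0=\beta^2/2-\log\beta$ and $s_2=1/(T^2-1)$. By \eqref{eq:macro},
\[
 G'(\gamma_0)=-\frac{\beta H^2s_2(\gamma_0)}{\sqrt N}+\cO(N^{-1}),\qquad
 G''(\gamma_0)=s_2(\gamma_0)+\cO(N^{-1/2}).
\]
So \eqref{eq:taylor} applies, and together with \eqref{eq:macro} it yields
\begin{equation}\label{eq:Ghigh}
 G(\gamma)-1-\log\beta=\frac{\beta^2}2+\beta^2h^2
 +\frac1N\Big[\beta H^2S_N(\gamma_0;1)-L_N(\gamma_0)
 -\frac{\beta^2H^4}{2(T^2-1)}\Big]+\cO(N^{-3/2}).
\end{equation}

\subsection{Proof of part (b)}

In this regime $\log Z_N$ has fluctuations of order one, so we need the asymptotics
of the factor $p$ in \eqref{eq:exact}. We work on the event used for
\eqref{eq:der}, with $\gamma$ close to $\gamma_0$. Let
$\theta=\frac\beta2(\gamma-\lambda_1)$, and let $X$ be the Gaussian vector with
density $e^{-\theta|x|^2}f(x)/\Lambda(\theta)$. Then
$p=e^{-\theta N}B'(N)/\Lambda(\theta)$ is the density of $|X|^2-N$ at zero. The
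second identity in \eqref{eq:two} also holds for complex $z$ with
$\operatorname{Re}z>\lambda_1$, so the characteristic function of $|X|^2-N$ is
\[
 \psi(u)=\exp\Big(\frac N2\big(G(\gamma-2\ii Tu)-G(\gamma)\big)\Big).
\]
The last sum in \eqref{eq:G} can only decrease in real part when $z$ moves
vertically from $\gamma$. Thus
\[
 |\psi(u)|\le\prod_i\Big(1+\frac{4T^2u^2}{(\gamma-\lambda_i)^2}\Big)^{-1/4}
 \le(1+cu^2)^{-N/4}.
\]
After decreasing $c$, the same bound holds for
$\psi_0(u)=e^{-NT^2G''(\gamma)u^2}$. By \eqref{eq:der} and $G'(\gamma)=0$, the
exponents of $\psi$ and $\psi_0$ differ by at most $CN|u|^3$. Since
$|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$,
\[
 \int_\R|\psi-\psi_0|\dd u\le CN\int_\R|u|^3(1+cu^2)^{-N/4}\dd u=O(N^{-1}).
\]
Fourier inversion gives $p=(4\pi NT^2G''(\gamma))^{-1/2}+O(N^{-1})$. As
$T^2G''(\gamma)=(1-T^{-2})^{-1}+\cO(N^{-1/2})$, formula \eqref{eq:exact} becomes
\[
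 \log Z_N=\frac N2\big(G(\gamma)-1-\log\beta\big)+\frac12\log(1-T^{-2})
 +\cO(N^{-1/2}).
\]
With \eqref{eq:Ghigh}, this is \eqref{eq:b}. The variables $S_N(\gamma_0;1)$ and
$L_N(\gamma_0)$ are independent. Their limits are $\cN(0,2/(T^2-1))$ and the law in
(R5). So the bracket in \eqref{eq:b} has a Gaussian limit with mean $-\kappa$ and
variance $4\kappa$.\qed

\section{Free energy for $T<1$ and $h\sim N^{-1/6}$}\label{sec:low}

\subsection{The expansion}\label{sec:exp}

Set
\[
 \Phi_N(w)=(1-T)(a_1+w)+H^2\cE_N(w),\qquad
 \rho(z)=z-\frac32-\frac1N\sum_{i=1}^N\log(z-\lambda_i).
\]
Substituting $z=\lambda_1+wN^{-2/3}$ in \eqref{eq:G} gives the identity
\begin{equation}\label{eq:id}
 TG(z)=2-\frac T2+h^2+N^{-2/3}\Phi_N(w)+T\rho(z),\qquad w>0 .
\end{equation}
Almost surely $n_1\ne0$, and then $\Phi_N'$ increases strictly from $-\infty$ to
$1-T$. So the first equation in \eqref{eq:t} has a unique positive solution $t_N$,
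and $t_N$ minimizes $\Phi_N$. We show that $\rho$ changes the minimum of
\eqref{eq:id} by only $\cO(N^{-1})$.

First, $t_N=\cO(1)$. Indeed, \eqref{eq:Wbar} implies
$N^{2/3}(2-\hat\lambda_i)\ge i^{2/3}$. By (R1), with probability at least $1-N^{-D}$
we have $a_1-a_i\ge i^{2/3}-N^\epsilon$ and $n_i^2\le N^\epsilon$ for all $i$. At
$w=N^{3\epsilon}$ this gives
$\sum_in_i^2(w+a_1-a_i)^{-2}\le CN^\epsilon w^{-1/2}\to0$. Hence
$t_N\le N^{3\epsilon}$.

Next, let $U(z)=\int\log|z-x|\dd\mu(x)$ and $\varphi_z(x)=\log\max(|z-x|,N^{-1})$.
For every real $z$, the total variation of $\varphi_z$ on $[-3,3]$ is $O(\log N)$.
Also $\int\varphi_z\dd\mu=U(z)+O(N^{-1})$, because $\mu$ has a bounded density.
Integrating by parts against $Q_N-\bar Q_N$ and using (R1), we obtain, uniformly in
$z>\lambda_1$,
\begin{equation}\label{eq:log}
 \frac1N\sum_i\log(z-\lambda_i)\le\frac1N\sum_i\varphi_z(\lambda_i)
 =U(z)+\cO(N^{-1}).
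\end{equation}
The inequality is an equality when $z\ge\lambda_1+N^{-1}$. By \eqref{eq:s} and the
formula following it,
\[
 z-\tfrac32-U(z)=-\tfrac14(z-2)^2\quad(|z|\le2),\qquad
 0\le z-\tfrac32-U(z)\le(z-2)^{3/2}\quad(z\ge2).
\]
The second statement uses $U(2)=\frac12$ and $1-\sqrt{z-2}\le U'(z)=s_1(z)\le1$.
Since $\lambda_1=2+\cO(N^{-2/3})$ and $t_N=\cO(1)$, we conclude from \eqref{eq:log}
that
\[
 \inf_{z>\lambda_1}\rho(z)\ge-\cO(N^{-1}),\qquad
 \rho\big(\lambda_1+t_NN^{-2/3}+N^{-1}\big)=\cO(N^{-1}).
\]
The first estimate bounds the minimum of \eqref{eq:id} from below. For the upper
bound, take $w=t_N+N^{-1/3}$ and use the second estimate together with
$\Phi_N(w)\le\Phi_N(t_N)+N^{-1/3}$, which holds because $\Phi_N'\le1$. Thus
\[
 \min_{z>\lambda_1}TG(z)=2-\frac T2+h^2+N^{-2/3}\Phi_N(t_N)+\cO(N^{-1}).
\]
Substituting in \eqref{eq:var} proves \eqref{eq:c}.

\subsection{The limit law}\label{sec:law}

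By Lemma~\ref{lem:sum}, $\cE$ is almost surely finite on $(0,\infty)$. Put
$d_i=\alpha_1-\alpha_i\ge0$. From \eqref{eq:E}, for $0<w<w'$,
\[
 \frac{\cE(w)-\cE(w')}{w'-w}=\sum_{i=1}^\infty\frac{\nu_i^2}{(w+d_i)(w'+d_i)} .
\]
Hence $\sum_i\nu_i^2(w+d_i)^{-2}$ converges for every $w>0$ and equals $-\cE'(w)$.
This sum decreases continuously and strictly from $\infty$ to $0$. So the second
equation in \eqref{eq:t} has a unique positive solution $\varsigma$, which is the
unique minimizer of the convex function
\[
 \Phi(w)=(1-T)(\alpha_1+w)+H^2\cE(w).
\]
Along a subsequence given by Lemma~\ref{lem:sum}, almost surely $\Phi_N\to\Phi$
pointwise on $(0,\infty)$. By convexity the convergence is locally uniform. For each
$0<\eta<\varsigma$ we eventually have $\Phi_N(\varsigma\pm\eta)>\Phi_N(\varsigma)$,
which forces $|t_N-\varsigma|<\eta$. Therefore $t_N\to\varsigma$ and
$\Phi_N(t_N)\to\Phi(\varsigma)$. Every sequence has such a subsequence, so
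$\Phi_N(t_N)\Rightarrow\Phi(\varsigma)$. This is \eqref{eq:claw}, and the proof of
Theorem~\ref{thm:main} is complete.\qed

\subsection{The case $h=0$}\label{sec:zero}

When $H=0$, the function $\Phi_N(w)=(1-T)(a_1+w)$ has its infimum at $w=0$. The
argument of Section~\ref{sec:exp}, with $t_N=0$, gives
\[
 F_N=1-\frac{3T}4+\frac{T\log T}2+\frac{(1-T)a_1}{2N^{2/3}}+\cO(N^{-1}).
\]
Since $a_1\Rightarrow\alpha_1$, this recovers the Tracy--Widom fluctuations of
\cite{BL} for GOE disorder.

\end{document}
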